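# Convex Potential Functions for Large-Update Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic large-update interior-point method (IPM) of Peng and Terlaky for linear optimization (LO) is steered by the arithmetic mean $\mu_{gap}$ and the harmonic mean $\mu_h$ of the products $x_is_i$. We ask whether such a method can be run as a descent method for one fixed convex function, and what convexity costs. We characterize the smooth functions of $xs$ that are convex on the feasible set of every LO problem, and call the symmetric homogeneous barrier functions among them convex potentials. Convexity forces large updates: the scaled steepest descent direction of every convex potential aims at a positive target with half the current duality gap. The function $\mu_{gap}^4/\mu_h$ is a convex potential that generates the Peng–Terlaky direction. For $n\ge16$ we construct another one, on which steepest descent needs $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations and Newton's method needs $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ iterations from a central point with gap $n$. The Newton iteration is quadratically convergent when the primal and dual solutions are unique. As guarantees for a single step, both exponents are best possible among convex potentials of bounded degree, whatever step size is used.

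**Keywords:** Linear Optimization, Primal-Dual Interior-Point Method, Potential Function, Large Update, Newton's Method.

*AMS Subject Classification:* 90C05, 90C51

# 1 Introduction

Primal-dual IPMs measure their progress either by a proximity function, which depends on a moving parameter $\mu$, or by one fixed potential function. This paper concerns potential functions that are convex. We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\Re^{m\times n}$ has full row rank and $n\ge2$. The set $\mathcal F$ of feasible pairs $z=(x,s)$ with $x,s>0$ is assumed to be nonempty. On $\mathcal F$ the duality gap $x^Ts$ is an affine function; see [12] for background. The usual search directions solve

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=h\tag{1}$$

for some $h\in\Re^n$. If $f$ is a function of the coordinatewise product $w=xs$, then $h=-w\nabla f(w)$ gives the *steepest descent direction* of $f$ in the primal-dual scaling. We do not distinguish between positive multiples of a direction.

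Peng and Terlaky [11] studied the proximity function $\Phi=\frac{x^Ts}{2\mu}-n+\frac\mu2x^{-T}s^{-1}$, whose steepest descent direction is given by

$$h=\mu^2x^{-1}s^{-1}-xs.\tag{2}$$

Their analysis rests on the three means

$$\mu_{gap}=\frac{x^Ts}n,\qquad \mu_h=\frac n{x^{-T}s^{-1}},\qquad\mu^*=\sqrt{\mu_{gap}\mu_h}.$$

As a function of $\mu$, the proximity is convex, is minimal at $\mu^*$, and takes equal values at $\mu_{gap}$ and $\mu_h$. From this they argued that large updates are natural far from the central path. Their algorithm recomputes $\mu$ at every step, confines the iterates to the neighborhood $\mu_{gap}\le\tau\mu_h$, and needs $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ iterations.

The function $\Phi$ is also convex in $(x,s)$ on $\mathcal F$. Since $\mu$ is now determined by the iterate, one may ask whether it can be eliminated without losing this convexity. Is there one convex function behind the dynamic method? How fast can descent on such a function be? We use the following terms.

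**Definition 1.1** *A $C^2$ function $f:\Re^n_{++}\to\Re$ is* LO-convex *if $z\mapsto f(xs)$ is convex on $\mathcal F$ for every LO problem with $n$ variables. It is a* convex potential of degree $k$ *if, in addition, it is positive, symmetric and homogeneous of degree $k>0$, satisfies $f(e)=1$, and tends to infinity at every nonzero boundary point of the orthant.*

The closest earlier work is that of Iri and Imai [7], who applied Newton's method to a convex multiplicative version of Karmarkar's potential; see also [5]. Their method converges superlinearly under nondegeneracy, and its iteration bound is linear in $n$ [6, 13]. Sturm and Zhang [13] obtained the factor $\sqrt n$ for a modified algorithm whose progress is measured by a primal-dual potential. Tütüncü [16] used modified Newton directions for the Tanabe–Todd–Ye potential [14, 15], the logarithm of

$$(x^Ts)^{n+\nu}\Big/\prod_ix_is_i.\tag{3}$$

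For $\nu\ge\sqrt n$ this potential gives $\mathcal O(\nu\log\frac n\varepsilon)$ iterations by the analysis of [8]. However, as we shall see, no positive power of (3) is LO-convex unless $\nu>n-1$. Large-update methods reach the factor $\sqrt n\log n$ with self-regular proximities [10] and $\sqrt n$ with the directions of Ai and Zhang [1], but they are not descent methods for a fixed convex function. Nesterov's parabolic target space [9, 4] uses a convex barrier with a moving target. We know of no published bound sublinear in $n$ for descent on a convex potential.

Our results are as follows.

1. LO-convexity is equivalent to an explicit inequality (Theorem 2.1). It implies that every convex potential generates large updates (Corollary 2.3).
2. For $\rho>1$, the function $\mu_{gap}^\rho/\mu_h$ is a convex potential exactly when $\rho\ge3$. Its steepest descent direction is (2) with $\mu=\mu^*/\sqrt\rho$ (Proposition 2.5).
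3. For $n\ge16$ there is a convex potential $f_*$ of degree 3 such that, from every point of $\mathcal F$, a steepest descent step reduces $\log f_*$ by $\Omega(n^{-1/2})$ and a Newton step reduces it by $\Omega(n^{-3/4})$ (Theorems 3.2 and 3.4).
4. No convex potential of bounded degree guarantees a larger order of decrease for either direction (Proposition 4.1 and Theorem 4.3).

Thus convexity is compatible with the best known iteration bound, and Newton's direction has the weaker guarantee of the two. The last result concerns single steps, in the manner of [2]. It is not a lower bound on the length of a complete run.

Section 2 develops the properties of convex potentials. Section 3 presents the algorithm and its complexity, and Section 4 shows that the rates are sharp. Section 5 contains some concluding remarks.

Our notation is as follows. Products and quotients of vectors are coordinatewise, $e$ is the all-one vector, and $e_i$ is a unit vector. We put $w=xs$, $g=x^Ts$ and $x^{-T}s^{-1}=\sum_i1/w_i$, and write $f(z)$ for $f(xs)$. A direction $d=(\Delta x,\Delta s)$ is *feasible* if $\Delta x\in\mathcal L:=\ker A$ and $\Delta s\in\mathcal L^\perp$. With any direction we associate

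$$p=\frac{\Delta x}x,\qquad q=\frac{\Delta s}s,\qquad\gamma=\frac{w^T(p+q)}g.$$

For feasible $d$ we have $\sum_iw_ip_iq_i=0$, and the gap at $z+\alpha d$ is $(1+\alpha\gamma)g$. The symbols $\nabla,\nabla^2$ denote derivatives in $w$, while $Df[d]$ and $D^2f[d]$ are the derivatives of $f(z+\alpha d)$ at $\alpha=0$. The *Newton direction* of $f$ minimizes $Df[d]+\frac12D^2f[d]$ over feasible $d$. Any $z>0$ and any subspace $\mathcal L$ arise from an LO problem: take $\ker A=\mathcal L$, $b=Ax$ and $c=s$.

# 2 Properties of Convex Potential Functions

Keeping $s=e$ fixed shows that an LO-convex function is convex in $w$. In particular, a convex potential has $k\ge1$, and by symmetry

$$f(w)\ge f(\mu_{gap}e)=\mu_{gap}^k.\tag{4}$$

Our first theorem says exactly how much more than ordinary convexity is required.

**Theorem 2.1** *A $C^2$ function $f$ is LO-convex if and only if, for all $w,w'>0$ and $G=\nabla f(w)$,*

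$$f(w')\ge f(w)+G^T(w'-w)+\sum_i(G_{\max}-G_i)\left(\sqrt{w_i'}-\sqrt{w_i}\right)^2.\tag{5}$$

**Proof:** For $z,z'>0$ with products $w,w'$, put $u=-(x'-x)(s'-s)$. The two points lie in a common set $\mathcal F$ if and only if $e^Tu=0$. For $d=z'-z$ we have $s\Delta x+x\Delta s=w'-w+u$. By the gradient inequality, LO-convexity is therefore equivalent to

$$f(w')\ge f(w)+G^T(w'-w)+G^Tu$$

for all pairs with $e^Tu=0$.

Now fix $w$ and $w'$. We have $u_i=x_i's_i+x_is_i'-w_i-w_i'$, where the first two terms are arbitrary positive numbers with product $w_iw_i'$. Hence the $u_i$ range independently over $[-\delta_i,\infty)$, where $\delta_i=(\sqrt{w_i'}-\sqrt{w_i})^2$. If $e^Tu=0$, then

$$G^Tu=-\sum_i(G_{\max}-G_i)u_i\le\sum_i(G_{\max}-G_i)\delta_i.$$

Equality is attained by taking $u_i=-\delta_i$ at all indices except one where $G_i=G_{\max}$. $\square$

The local form of (5) is a curvature bound, which will be responsible for the exponent $3/4$.

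**Corollary 2.2** *If $f$ is LO-convex, $G=\nabla f(w)$ and $d$ is feasible, then*

$$D^2f[d]\ge\frac12\sum_i(G_{\max}-G_i)\,w_i(p_i-q_i)^2.$$

**Proof:** Let $h=w(p+q)$. Taking $w'=w+\alpha h$ in (5) and letting $\alpha\to0$ gives

$$h^T\nabla^2f\,h\ge\frac12\sum_i(G_{\max}-G_i)w_i(p_i+q_i)^2.$$

Since $\sum_iw_ip_iq_i=0$, we also have $D^2f[d]=h^T\nabla^2f\,h-2\sum_i(G_{\max}-G_i)w_ip_iq_i$. The claim follows. $\square$

The global form of (5) gives a precise sense in which large updates are unavoidable.

**Corollary 2.3** *A convex potential of degree $k$ satisfies*

$$gG_{\max}\le(2k-1)f(w),\qquad G=\nabla f(w).\tag{6}$$

*Consequently, its steepest descent direction solves (1) with $h=w^+-xs$ for a target $w^+\ge w/(2k)$ with $e^Tw^+=g/2$.*

**Proof:** Let $w'\to0$ along the ray through $w$ in (5), and use Euler's identity $G^Tw=kf$. This gives (6). Then take $w^+=w-\frac g{2kf}\,wG$. $\square$

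For a positive power of (3) we have $gG_i/(kf)=(n+\nu-g/w_i)/\nu$, and $g/w_i$ can be arbitrarily close to 1. Thus (6) requires $\nu>n-1$, as stated in the introduction.

We now construct convex potentials. Let $\phi:\Re\to\Re$ be smooth with $\phi'>0$ and $\phi''>0$, and suppose that $\phi'$ takes the value $1/n$. Define

$$B(z)=\min_{t\in\Re}\Big\{\sum_i\phi(t-\log w_i)-t\Big\},\qquad f=\mu_{gap}^\rho\exp B,\qquad F=\log f.\tag{7}$$

The additive constant in $\phi$ is chosen so that $B=0$ at $w=e$. The minimization eliminates the parameter $\mu=\exp t$. It has the form of the optimized certainty equivalent of Ben-Tal and Teboulle [3].

The minimizer $t$ is unique and depends smoothly on $z$. It is determined by

$$\sum_i\pi_i=1,\qquad\text{where }\pi_i=\phi'(r_i),\quad r_i=t-\log w_i.$$

Multiplying $w$ by $\xi>0$ subtracts $\log\xi$ from $B$, so $f$ has degree $\rho-1$. The Hessian of a partial minimum is a Schur complement. Hence, for every direction, feasible or not,

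$$DB[d]=-\pi^T(p+q),\qquad D^2B[d]=\sum_i\pi_i(p_i^2+q_i^2)+\min_{\omega\in\Re}\sum_i\phi''(r_i)(\omega-p_i-q_i)^2.\tag{8}$$

The next identity extends the convexity of the multiplicative barrier [5, 7] to (7).

**Lemma 2.4** *Let $d$ be feasible, $\bar d=d-\gamma z$ and $H[d]=D^2f[d]/f$. Then*

$$H[d]=DF[d]^2-\rho\gamma^2+D^2B[d]=(\rho-3)\gamma^2+(DF[d]-\gamma)^2+D^2B[\bar d].\tag{9}$$

*Thus $f$ is LO-convex for $\rho\ge3$. For $\rho>3$, the form $H$ is positive definite on feasible directions.*

**Proof:** The first equality follows by differentiating $f=\exp F$. Passing from $d$ to $\bar d$ subtracts $\gamma e$ from both $p$ and $q$, which leaves the minimum in (8) unchanged. Since $DF[d]=\rho\gamma-\pi^T(p+q)$, we obtain

$$D^2B[\bar d]=D^2B[d]+2\gamma DF[d]-2(\rho-1)\gamma^2.$$

This gives the second equality. The remaining claims follow because $D^2B$ is positive definite. $\square$

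The choice $\phi(r)=(\exp r-1)/n$ gives $B=-\log\mu_h$ and $\pi_i=\mu_h/(nw_i)$. This answers our first question.

**Proposition 2.5** *Let $\rho>1$. The function $\mu_{gap}^\rho/\mu_h$ is a convex potential if and only if $\rho\ge3$. Its steepest descent direction is (2) with $\mu=\mu^*/\sqrt\rho$.*

**Proof:** All conditions of Definition 1.1 other than LO-convexity are clear, so sufficiency follows from Lemma 2.4. Differentiation gives $gG_i/f=\rho-(\mu^*/w_i)^2$, which identifies the direction. If $w_1\to0$ with the other products fixed, then $gG_{\max}/f\to\rho$. Hence (6) requires $\rho\le2\rho-3$. $\square$

# 3 A Large-Update Potential Reduction IPM

From now on $n\ge16$, and we take $\rho=4$ in (7). We use two potentials. The first is $f_h=\mu_{gap}^4/\mu_h$, which corresponds to the dynamic target $\mu^*/2$. The second, denoted by $f_*$, is defined by

$$\phi'(r)=\frac1{2n}+\frac{\log(1+n^r)}{\sqrt n\,\log n}.\tag{10}$$

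The constant term gives curvature to every coordinate. The second term acts mainly on the small products, an idea that we take from [1]. Direct differentiation, with $\xi/(1+\xi)\le\log(1+\xi)$, shows that (10) satisfies

$$\phi'\ge\frac1{2n},\qquad\phi''\le\frac1{\sqrt n},\qquad\phi''\le\phi'\log n,\qquad0\le\phi'''\le\phi''\log n.\tag{11}$$

By the last two inequalities, a shift of $r$ by $\delta$ multiplies $\phi'$ and $\phi''$ by at most $n^{|\delta|}$. The first inequality and (8) give

$$B\ge-\log w_{\max}+\frac1{2n}\sum_i\log\frac{w_{\max}}{w_i}.$$

So $f_*$ has the barrier property, and it is a convex potential of degree 3.

---

**Algorithm 1 for LO**

**Input:** a potential $f\in\{f_h,f_*\}$; a direction rule (steepest descent, or Newton if $f=f_*$); an accuracy $\varepsilon>0$; any $z^0\in\mathcal F$.

**begin**

&emsp;$z:=z^0$;

&emsp;**while** $x^Ts>\varepsilon$ **do**

&emsp;&emsp;compute the direction $d$ of $f$ at $z$;

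&emsp;&emsp;find the feasible step $\alpha>0$ that minimizes $f(z+\alpha d)$;

&emsp;&emsp;$z:=z+\alpha d$;

**end**

---

The line search is a convex problem without a neighborhood constraint. By (4) and the barrier property, it has a solution unless the ray ends at an optimal pair, in which case we stop there. Either direction requires one linear system of order at most $n$. We count iterations and assume that one-dimensional problems are solved exactly.

The analysis starts with the slope of $F$. Let $d^0$ be the steepest descent direction, scaled so that $\sum_iw_i(p_i+q_i)^2=w_{\min}$, and put $\theta=-DF[d^0]$. By orthogonality, $d^0$ satisfies

$$\|p\|^2+\|q\|^2\le1.\tag{12}$$

**Lemma 3.1** *For both potentials $\theta\ge\pi_{\max}$. Moreover, $\theta\ge n^{-2/3}$ for $f_h$, and $\theta\ge1/(6\sqrt n)$ for $f_*$.*

**Proof:** We have $\nabla F=4e/g-\pi/w$, and $p+q$ is a negative multiple of this vector. Therefore

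$$\theta^2=w_{\min}\sum_iw_i(\nabla F)_i^2=w_{\min}\Big(\sum_i\frac{\pi_i^2}{w_i}+\frac8g\Big).\tag{13}$$

The largest $\pi_i$ belongs to the smallest $w_i$, so $\theta\ge\pi_{\max}$.

For $f_h$ we have $w_{\min}/w_i=\pi_i/\pi_{\max}$. Hence $\theta^3\ge\theta^2\pi_{\max}\ge\sum_i\pi_i^3\ge n^{-2}$.

For $f_*$, if $r_{\max}\ge\frac12$, then $\pi_{\max}\ge1/(2\sqrt n)$ and we are done. Otherwise let $S=\{i:r_i\ge-1\}$. By (10),

$$\sum_{i\notin S}\pi_i\le\frac12+\frac1{\sqrt n\log n}\le0.6.$$

For $i\in S$ we have $w_{\min}/w_i=\exp(r_i-r_{\max})\ge\exp(-\frac32)$. Thus (13) and the Cauchy–Schwarz inequality give $\theta^2\ge0.16\exp(-\frac32)/n\ge1/(36n)$. $\square$

**Theorem 3.2** *At any $z\in\mathcal F$, a steepest descent step reduces $\log f_h$ by at least $n^{-2/3}/200$. For $f_*$, it reduces $\log f_*$ by at least $n^{-1/2}/1200$.*

**Proof:** By (12), every step $0\le\alpha\le\frac12$ along $d^0$ is strictly feasible. Put

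$$r_i(\alpha)=r_i-\log(1+\alpha p_i)-\log(1+\alpha q_i)\le r_i+\log4.$$

Keeping $t$ fixed in (7) yields

$$F(z+\alpha d^0)-F(z)\le\chi(\alpha):=4\alpha\gamma+\sum_i\big[\phi(r_i(\alpha))-\phi(r_i)\big],$$

with $\chi(0)=0$ and $\chi'(0)=-\theta$. We have $r_i'(\alpha)^2\le2r_i''(\alpha)$ and $\sum_ir_i''(\alpha)\le4$. Consequently

$$\chi''(\alpha)\le4\max_i\,(\phi'+2\phi'')(r_i(\alpha)).$$

For $f_h$ this is at most $48\pi_{\max}$. For $f_*$ it is at most $4\pi_{\max}+4(2+\log4)/\sqrt n$, by (11). In both cases Lemma 3.1 gives $\chi''\le100\,\theta$. Hence $\chi(1/100)\le-\theta/200$, and the lemma completes the proof. $\square$

We turn to Newton's method for $f_*$. Scale the Newton direction $d$ so that $H[d]=1$, and put $\lambda=-DF[d]$. Then $\lambda^2$ is the maximum of $DF[d']^2/H[d']$ over nonzero feasible directions $d'$.

**Lemma 3.3** *For $f_*$ we have $\lambda\ge n^{-1/4}/9$ at every $z\in\mathcal F$.*

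**Proof:** We test with $d^0$. Use the first equality of (9), and take $\omega=0$ in (8). Then (11), (12) and Lemma 3.1 give

$$H[d^0]\le\theta^2+\pi_{\max}+\frac2{\sqrt n}\le\theta^2+13\,\theta.$$

Therefore $\lambda^{-2}\le1+13/\theta\le1+78\sqrt n\le81\sqrt n$. $\square$

The Hessian may grow by a power of $n$ during a step. Lemma 3.3 leaves enough room to absorb this growth.

**Theorem 3.4** *At any $z\in\mathcal F$, a Newton step reduces $\log f_*$ by at least $n^{-3/4}/500$.*

**Proof:** Let $\bar p=p-\gamma e$ and $\bar q=q-\gamma e$, and let $\omega$ attain the minimum in (8) for $\bar d$. By (9),

$$\gamma^2+\sum_i\pi_i(\bar p_i^2+\bar q_i^2)+\sum_i\phi''(r_i)(\omega-\bar p_i-\bar q_i)^2\le1.\tag{14}$$

Since $\pi_i\ge1/(2n)$, we have $|\bar p_i|+|\bar q_i|\le2\sqrt n$. Also $|\omega|\le2\sqrt n$, because $\omega$ is a weighted mean of the numbers $\bar p_i+\bar q_i$.

For $0\le\beta\le\beta_0:=1/(40\sqrt n)$, put $\alpha=\beta/(1-\beta\gamma)$. Then

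$$z+\alpha d=\frac{z+\beta\bar d}{1-\beta\gamma}>0.$$

We use the homogeneity of $B$, and bound $B(z+\beta\bar d)$ by inserting $t+\beta\omega$ in (7). This gives

$$F(z+\alpha d)-F(z)\le\chi(\beta):=-2\log(1-\beta\gamma)-\beta\omega+\sum_i\big[\phi(r_i(\beta))-\phi(r_i)\big],$$

where now $r_i(\beta)=r_i+\beta\omega-\log(1+\beta\bar p_i)-\log(1+\beta\bar q_i)$. We have $\chi(0)=0$ and $\chi'(0)=4\gamma-\pi^T(p+q)=-\lambda$.

Both $\beta|\omega|$ and $\beta(|\bar p_i|+|\bar q_i|)$ are at most $1/20$. It follows that $|r_i(\beta)-r_i|\le\frac1{20}+\frac1{19}<\frac18$, so $\phi'$ and $\phi''$ grow by a factor of at most $n^{1/8}$. It also follows that

$$r_i''(\beta)\le1.11(\bar p_i^2+\bar q_i^2),\qquad r_i'(\beta)^2\le2(\omega-\bar p_i-\bar q_i)^2+\frac4{361}(\bar p_i^2+\bar q_i^2).$$

Using $\phi''\le\phi'\log n$, we obtain

$$\chi''(\beta)\le3\gamma^2+n^{1/8}\Big[2\sum_i\phi''(r_i)(\omega-\bar p_i-\bar q_i)^2+\Big(1.11+\frac{4\log n}{361}\Big)\sum_i\pi_i(\bar p_i^2+\bar q_i^2)\Big].$$

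Since $\log n\le3n^{1/8}$ and $n\ge16$, inequality (14) shows that $\chi''\le2n^{1/4}$. By Lemma 3.3,

$$\chi(\beta_0)\le-\Big(\frac1{360}-\frac1{1600}\Big)n^{-3/4}\le-\frac{n^{-3/4}}{500}.\qquad\square$$

The iteration bounds now follow.

**Theorem 3.5** *Let $z^0\in\mathcal F$ have gap $g^0>\varepsilon$, and put*

$$\Lambda=3\log\frac{g^0}\varepsilon+\log\frac{\mu^0_{gap}}{w^0_{\min}}.$$

*Algorithm 1 stops after at most $\lceil K\Lambda\rceil$ iterations, where*

- *$K=200\,n^{2/3}$ for steepest descent on $f_h$;*
- *$K=1200\sqrt n$ for steepest descent on $f_*$;*
- *$K=500\,n^{3/4}$ for Newton's method on $f_*$.*

**Proof:** Since $B$ decreases in each $w_i$, we have $B\le-\log w_{\min}$. Together with (4), this gives $\mu_{gap}^3\le f\le\mu_{gap}^4/w_{\min}$. So $g\le\varepsilon$ once $F$ has decreased by $\Lambda$. Now apply Theorems 3.2 and 3.4. $\square$

In the neighborhood of [11] we have $w_{\min}\ge\mu_h/n\ge\mu_{gap}/(\tau n)$. For a starting point there with $\mu^0_{gap}=1$, constant $\tau$ and $\varepsilon\le1$, this gives $\Lambda=\mathcal O(\log\frac n\varepsilon)$.

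Newton's method also retains the fast local convergence of the Iri–Imai method.

**Theorem 3.6** *Suppose that $(P)$ and $(D)$ have unique optimal solutions. Then there is a constant $C$, depending on the problem, such that every Newton iteration $z\mapsto z^+$ of Algorithm 1 either reaches the optimum or satisfies $f_*(z^+)\le Cf_*(z)^2$.*

**Proof:** All constants in this proof depend only on the problem. By (4) it suffices to consider small $g$. Write $|d|^2=\|p\|^2+\|q\|^2$.

The optimal pair $z^*$ is strictly complementary, and the columns of $A$ in the support of $x^*$ form a basis. Call a variable *small* if it vanishes at $z^*$, and *large* otherwise. Split directions accordingly as $d=d_S+d_L$. For feasible $d$, the part $d_L$ is a fixed linear function of $d_S$. Since $g=x^Ts^*+s^Tx^*$, the small variables are $\mathcal O(g)$, and the large ones are therefore bounded away from zero. Thus

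$$|d_L|=\mathcal O(g)\,|d_S|\qquad\text{for feasible }d.\tag{15}$$

Let $d^*=z^*-z$. All relative entries of $d^*_S$ in the small variables equal $-1$, and $|d^*_L|=\mathcal O(g)$. Regard $f_*$ as a function on $\Re^{2n}_{++}$, and $H=D^2f_*/f_*$ as a bilinear form on $\Re^{2n}$. By (8) and (11), both $DF$ and $H$ are bounded in the norm $|\cdot|$, uniformly in $z$.

The function $f_*$ is homogeneous of degree 3 in the small variables. Differentiating Euler's identity gives $H[d^*_S,d]=-2DF[d]-DF[d_L]$. The unscaled Newton direction $d^N$ satisfies $H[d^N,d]=-DF[d]$ for feasible $d$. With (15) we conclude that

$$H[2d^N-d^*,d]=\mathcal O(g)\,|d|\qquad\text{for feasible }d.$$

By (9), $H[d]\ge\gamma^2+|\bar d|^2/(2n)\ge|d|^2/(4n)$ for such $d$. Hence $|2d^N-d^*_S|\le C_1g$ for some $C_1>0$.

Suppose that $C_1g\le\frac14$, and take the step $2(1-2C_1g)$ along $d^N$. It multiplies each small variable by a number in $[C_1g,3C_1g]$, and each large variable by a number in $[\frac34,\frac54]$. By the monotonicity and homogeneity of $B$, it multiplies $f_*$ by $\mathcal O(g^3)$. Finally, $g^3\le n^3f_*(z)$, and the line search does at least as well as this step. $\square$

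# 4 Sharpness of the Rates

In this section we construct problems on which the boundary of $\mathcal F$ cuts the step short. The decrease is then bounded by the convexity inequality

$$f(z+\alpha d)\ge(1+\alpha DF[d])f(z),\qquad F=\log f.\tag{16}$$

We treat steepest descent first.

**Proposition 4.1** *For every convex potential $f$ of degree $k$, there are an LO problem and a point $z\in\mathcal F$ such that every strictly feasible step along the steepest descent direction gives $f(z^+)\ge(1-4kn^{-1/2})f(z)$. For $f_h$, the factor can be replaced by $1-14n^{-2/3}$.*

**Proof:** Given $w$, take $x=s=\sqrt w$, $a=\sqrt w\,\nabla F(w)$ and $\sigma=\|a\|$. Suppose that $a_1\ge-\sigma/2$, and let $\mathcal L$ be spanned by $a+\sigma e_1$. The steepest descent direction is then

$$\Delta x=-\tfrac12(a+\sigma e_1),\qquad\Delta s=-\tfrac12(a-\sigma e_1),$$

since these vectors are orthogonal and sum to $-a$. Feasibility requires $\alpha<4\sqrt{w_1}/\sigma$, and $DF[d]=-\sigma^2$. By (16), the relative decrease of $f$ is at most $4\sigma\sqrt{w_1}$.

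At $w=e$ we have $a=ke/n$, which proves the first claim. For $f_h$ take $w=(n^{-1/3},1,\dots,1)^T$. Then $\pi_i\le1/(nw_i)$, so $a_1\ge-n^{-1/2}$, and (13) gives $8/n\le\sigma^2\le11/n$. This proves the second claim. $\square$

For Newton's method we need a point at which one product has slope $n^{-1/2}$, while a direction involving two other products has very little curvature. The next lemma shows that such a point cannot be avoided.

For the rest of the section, $f$ is a convex potential of degree $k\le\sqrt n/50$. In particular $n\ge2500$. We assume that $D^2f$ is positive definite on the feasible directions of every problem, so that the Newton direction is defined. We put $P=f^{1/k}$, and **$G$ now denotes $\nabla P$**.

**Lemma 4.2** *There are vectors $w=(\delta,w_2,w_3,1,\dots,1)^T$, with $0<\delta<1$, $1\le w_2,w_3\le3$ and $w_2+w_3=4$, and $u^0=\zeta e_1\pm(e_2-e_3)$, with $\zeta\le0$, such that at $w$*

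$$1\le P\le1.03,\qquad G_1=-\frac1{\sqrt n},\qquad0<G_4=\dots=G_n\le G_2,G_3\le\frac3n,\qquad(u^0)^T\nabla^2P\,u^0\le\frac3n.$$

**Proof:** The function $P$ is positive, homogeneous of degree one and quasiconvex. Hence it is convex, and $\nabla^2P\,w=0$. By symmetry and convexity, $w_i\ge w_j$ implies $G_i\ge G_j$. By (6), $G_{\max}\le2P/g$. The nonzero vector $e_1-(G_1/P)w$ is orthogonal to $G$. Positive definiteness of $\nabla^2f$ on this vector shows that $(\nabla^2P)_{11}>0$.

For $|t|\le1$, let $\delta(t)>0$ minimize

$$P(\delta,2+t,2-t,1,\dots,1)+\frac\delta{\sqrt n},$$

and call the resulting vector $w(t)$. The minimizer exists by the barrier property. It is unique, and it is $C^1$ by the implicit function theorem. Along $w(t)$ we have $G_1=-n^{-1/2}$ and $g\ge n$, so $P\ge1$ by (4).

Integrating $G_{\max}\le2P/g$ along the segment from $e$ gives $P(1,2+t,2-t,1,\dots,1)\le(1+2/n)^2$. Comparison with $\delta=1$ therefore shows that $P(w(t))\le(1+2/n)^2+n^{-1/2}\le1.03$. Hence $G_{\max}\le3/n$. Euler's identity yields $1\le G^Tw\le12/n+(n-3)G_4$, so $G_4>0$. The ordering of the $G_i$ now gives $G_2,G_3\ge G_4$ and $\delta<1$.

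The difference $G_2-G_3$ stays in $[-3/n,3/n]$ for $|t|\le1$. By the mean value theorem, its derivative is at most $3/n$ at some $t$. Since $G_1$ is constant, this derivative equals $w'(t)^T\nabla^2P\,w'(t)$. Take $u^0=\pm w'(t)$, with the sign that makes the first entry nonpositive. $\square$

We now build a problem with two primal directions. By Corollary 2.2, the one that offers substantial progress has large curvature. Newton's method therefore gives much weight to the other one, which reaches the boundary after little progress.

**Theorem 4.3** *Let $f$ be a convex potential of degree $k\le\sqrt n/50$ whose Hessian is positive definite on feasible directions. Then there are an LO problem and a point $z\in\mathcal F$ such that every strictly feasible step along the Newton direction gives*

$$f(z^+)\ge\big(1-154\,k\,n^{-3/4}\big)f(z).$$

**Proof:** Take $w$ and $u^0$ from Lemma 4.2, and let $x=w$, $s=e$ and $\eta=11n^{-3/4}$. Add a multiple of $w$ to $u^0$ to obtain a vector $u$ with $G^Tu=-\eta$. Put

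$$\sigma^2=\sum_iG_i^2w_i\le\frac{11}n,\qquad a=Gw-\sigma\sqrt\delta\,e_1,\qquad\mathcal L=\operatorname{span}\{a,u\}.$$

Let $Q=D^2f/(kP^{k-1})$ and $\hat u=(u,0)$. Since $\nabla^2P\,w=0$,

$$Q[\hat u]=(u^0)^T\nabla^2P\,u^0+\frac{(k-1)\eta^2}P\le\Big(\frac3{121}+\frac1{50}\Big)\sqrt n\,\eta^2<\frac{\sqrt n}{22}\,\eta^2.\tag{17}$$

Let $\mathcal M$ be the space of feasible directions in which $\Delta x$ is a multiple of $a$. The definition of $a$ gives $G^Ta=-\sigma a_1/\sqrt\delta$. It also gives $(Gw)^T\Delta s=\sigma\sqrt\delta\,\Delta s_1$ for $\Delta s\in\mathcal L^\perp$. Hence every $d'\in\mathcal M$, with relative entries $p,q$, satisfies $DP[d']=-\sigma\sqrt\delta\,(p_1-q_1)$. By Corollary 2.2,

$$Q[d']\ge\frac{\delta(p_1-q_1)^2}{2\sqrt n}\ge\frac{\sqrt n}{22}\,DP[d']^2\qquad(d'\in\mathcal M).\tag{18}$$

Scale the Newton direction $d$ so that $DP[d]=-\eta$, and write $d=\kappa\hat u+d'$ with $d'\in\mathcal M$. We claim that $\kappa\ge\frac12$. The linear form $Q[d,\cdot\,]$ is proportional to $DP$ on feasible directions. Thus $Q[d,\hat u]=Q[d]$, and consequently $Q[d]\le Q[\hat u]$. If $\kappa<\frac12$, then (17) and $DP[d']=-(1-\kappa)\eta$ give

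$$Q[d']=(1-2\kappa)Q[d]+\kappa^2Q[\hat u]\le(1-\kappa)^2Q[\hat u]<\frac{\sqrt n}{22}\,DP[d']^2.$$

This contradicts (18) and proves the claim.

It remains to bound the step. Let $z^+=z+\alpha d\in\mathcal F$. We may assume that $\alpha>0$ and $f(z^+)\le f(z)$. By (4), both gaps $g$ and $g^+$ are at most $1.03n$. Orthogonality gives $s^Tx^++x^Ts^+=g+g^+$, so $e^Tx^+\le2.06n$. For suitable scalars $\xi_1,\xi_2$ we can write

$$x^+=\xi_1w+\xi_2a+\alpha\kappa u^0.$$

The last $n-3$ entries of $x^+$ all equal $R=\xi_1+\xi_2G_4$, and so $R\le2.1$.

If $\xi_2>0$, then $\zeta\le0$ gives $0<x_1^+\le\delta(\xi_1-\xi_2/\sqrt n)$, and hence $\xi_2<\xi_1\sqrt n\le R\sqrt n$. Thus $\xi_2\le2.1\sqrt n$ in all cases. Let $j\in\{2,3\}$ be the index with $u_j^0=-1$. Since $0\le G_j-G_4\le3/n$,

$$0<x_j^+=w_j\big(R+\xi_2(G_j-G_4)\big)-\alpha\kappa\le3\Big(2.1+\frac{6.3}{\sqrt n}\Big)-\frac\alpha2.$$

Therefore $\alpha<14$. Finally $DF[d]=-k\eta/P\ge-11kn^{-3/4}$, and (16) completes the proof. $\square$

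# 5 Concluding Remarks

The direction of Peng and Terlaky, with target $\mu^*/2$, is the steepest descent direction of a single convex rational function. A line search on that function retains their exponent $2/3$ without a neighborhood or a switching rule. Their view that large updates arise naturally has a general counterpart, since every convex potential generates them.

For convex potentials of bounded degree, the best decrease of $\log f$ that can be guaranteed at every point has order $n^{-1/2}$ for steepest descent and $n^{-3/4}$ for Newton's method. The potential $f_*$ attains both. We have not optimized the constants, and we make no claim about numerical performance.

Several questions remain. We do not know whether Newton's method on $f_*$, started on the central path, can meet slow points often enough to require $\Omega(n^{3/4})$ iterations to halve the gap. Theorem 4.3 also leaves open the case of degrees above $\sqrt n/50$. Finally, (7) can be written in terms of the eigenvalues of $XS$, and it would be interesting to know whether the same exponents hold in semidefinite optimization.

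# References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. on Optimization*, 16:400–417, 2005.

[2] K.M. Anstreicher. The worst-case step in Karmarkar's algorithm. *Mathematics of Operations Research*, 14:294–302, 1989.

[3] A. Ben-Tal and M. Teboulle. Expected utility, penalty functions, and duality in stochastic nonlinear programming. *Management Science*, 32:1445–1466, 1986.

[4] M. E.-Nagy, Yu. Nesterov and P.R. Rigó. Multiconic optimization for symmetric cones and hyperbolic coupling. arXiv:2605.12658, 2026.

[5] H. Imai. On the convexity of the multiplicative version of Karmarkar's potential function. *Mathematical Programming*, 40:29–32, 1988.

[6] M. Iri. A proof of the polynomiality of the Iri-Imai method. *J. of Complexity*, 9:269–290, 1993.

[7] M. Iri and H. Imai. A multiplicative barrier function method for linear programming. *Algorithmica*, 1:455–482, 1986.

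[8] M. Kojima, S. Mizuno and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. *Mathematical Programming*, 50:331–342, 1991.

[9] Yu. Nesterov. Parabolic target space and primal-dual interior-point methods. *Discrete Applied Mathematics*, 156:2079–2100, 2008.

[10] J. Peng, C. Roos and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93:129–171, 2002.

[11] J. Peng and T. Terlaky. A dynamic large-update primal-dual interior-point method for linear optimization. AdvOL-Report No. 2001/7, McMaster University, Hamilton, Canada, 2001.

[12] C. Roos, T. Terlaky and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach*. John Wiley & Sons, Chichester, 1997.

[13] J.F. Sturm and S. Zhang. New complexity results for the Iri-Imai method. *Annals of Operations Research*, 62:539–564, 1996.

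[14] K. Tanabe. Centered Newton method for mathematical programming. In *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 113, pages 197–206. Springer, Berlin, 1988.

[15] M.J. Todd and Y. Ye. A centered projective algorithm for linear programming. *Mathematics of Operations Research*, 15:508–529, 1990.

[16] R.H. Tütüncü. A primal-dual variant of the Iri-Imai algorithm for linear programming. *Mathematics of Operations Research*, 25:195–213, 2000.
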